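# Stimulus-Response Learning of Reduced Finite Automata in Polynomially Many Trials, from Right-Wrong Reinforcement on a Fixed Curriculum

Claude

*Autonomous unpublished manuscript*

Suppes (1969) proved that every connected finite automaton is the asymptote of a stimulus-response model when the correct next state is reinforced at each step. Suppes and Rottmayer (1974) obtained asymptotic equivalence from right-wrong reinforcement. We show that right-wrong reinforcement, given once per tape and possibly noisy, can produce exact isomorphism in polynomially many trials. Given bounds on size and noise, and a failure probability δ, we construct one initially unconditioned stimulus-sampling model. Every connected reduced automaton within the bounds has a fixed list of polynomially many tapes after which, with probability at least 1 − δ, the reachable part of the model is permanently isomorphic to it. The list depends on the automaton, and this is unavoidable. If wrong answers are never reinforced, occasional deconditioning and continued random training also give equivalence with probability one.

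## 1. INTRODUCTION

The representation theorem of Suppes (1969) identifies the states of an automaton with the responses of an organism, and shows that conditioning can install any connected transition table. Two things limit its force as a theorem about learning. First, reinforcement is *determinate*: after each letter the experimenter indicates the correct next state. Second, the conclusion is asymptotic, and the probability of progress that the proof guarantees is exponentially small in the number of states.

The first limitation was addressed by Suppes and Rottmayer (1974), whose theorem is reviewed in Suppes (1977). An organism told only whether its classifications are right can become asymptotically equivalent to any finite automaton. Suppes (1989) extended the asymptotic theory to register machines, and stressed that a realistic rate of learning would require a carefully organized hierarchy of concepts. These are the closest earlier results. I know of no polynomial bound for a conditioning model that learns arbitrary finite automata from right-wrong reinforcement.

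Efficient learning is known in other settings. Gold (1978) and Angluin (1987) give algorithms that store examples and compare the rows of a table. Porat and Feldman (1991) avoid storing examples, but use a special inference algorithm on a complete ordered sample. Cheng (2026) gives a polynomial algorithm for random automata. The Hebbian model of Dabagia, Papadimitriou, and Vempala (2023) acquires an automaton quickly when it is shown the state transitions. The curricula of Rajaraman et al. (2026) use an oracle that supplies or verifies states.

The aim here is to obtain polynomial time and isomorphism together, using only the sampling and conditioning of stimuli. The organism reads a tape and makes one response per letter. If it is reinforced at the end, the stimuli it sampled become conditioned to the responses it made. It retains nothing else from one tape to the next.

An example conveys the idea. An animal passes a row of black and white cards and must say whether the number of black cards is divisible by three. Remainders one and two call for the same answer, so reinforcing that answer does not distinguish them. They differ in the answer required after one more black card. The experimenter first repeats one short row for each remainder, until a definite response has become attached to each. She then trains each remaining transition to lead to responses that give the right answer. Finally she appends one black card. Responses that stand for the wrong remainder are now reinforced less often, and they disappear.

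In general the transitions are refined by a succession of endings, as in the state-minimization procedure of Moore (1956). The difficulty is that reinforcement acts on every link used in reading the tape. We order the endings so that, on the links of the emerging automaton, it has no systematic effect except at the link under training.

The result has three restrictions. The curriculum is chosen with knowledge of the automaton, although without observing the organism. The model has polynomially many spare responses, which become unreachable. And the polynomial is of high degree, so no claim is made about actual rates of animal or human learning.

Section 2 gives the facts needed about automata, and Sec. 3 states the learning axioms. The main theorem is proved in Sec. 4. Section 5 adds convergence with probability one and shows that the curriculum must depend on the automaton.

## 2. AUTOMATA

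Fix an alphabet $\Sigma$ of $m\ge1$ letters and a set $O$ of $k\ge2$ outputs. A *tape* is an element of $\Sigma^*$, and $\Lambda$ is the empty tape.

**DEFINITION 1.** An *automaton* is a structure $\mathfrak A=\langle A,\Sigma,M,s_0,\chi\rangle$ with a finite set $A$ of states, a transition function $M:A\times\Sigma\to A$, an initial state $s_0$, and an output function $\chi:A\to O$.

We extend $M$ to tapes in the usual way. An ordinary acceptor is the case $k=2$, with $\chi$ indicating the final states.

**DEFINITION 2.** The automaton is *connected* if every state has the form $M(s_0,x)$. A tape $v$ *separates* $s$ and $s'$ if $\chi(M(s,v))\ne\chi(M(s',v))$. The automaton is *reduced* if any two distinct states are separated by some tape.

The minimal acceptor of a regular language is connected and reduced. Any automaton whose output function is one-one is reduced.

The curriculum is built from the following standard tapes (compare Moore, 1956; Chow, 1978; Gold, 1978; Angluin, 1987).

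**LEMMA 1.** *Let $\mathfrak A$ be connected and reduced, with at most $p$ states.*

(i) *There are tapes $u_s$ $(s\in A)$ of length less than $p$, forming a prefix-closed set, with $M(s_0,u_s)=s$.*

(ii) *There are tapes $v_0=\Lambda,v_1,\dots,v_J$, with $1\le J\le p$, that together separate all pairs of distinct states, and such that each $v_j$ with $j\ge1$ equals $\sigma v_i$ for some letter $\sigma$ and some $i<j$.*

*Proof.* For (i), take a breadth-first spanning tree. For (ii), let $v_1$ be any letter. Call two states equivalent if the tapes chosen so far do not separate them. If a letter $\sigma$ carries two equivalent states to states separated by $v_i$, add $\sigma v_i$ to the list. This increases the number of classes, so it happens at most $p-1$ times. The final equivalence respects outputs and transitions. Since $\mathfrak A$ is reduced, it is equality. ∎

Note that $v_1$ is a single letter, that $v_j$ has length at most $j$, and that every suffix of $v_j$ is some $v_i$ with $i\le j$.

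## 3. STIMULUS-RESPONSE THEORY

The sampling and response axioms below are instances of those of Suppes (1969). Reinforcement is deferred to the end of a tape, as in the later work on right-wrong reinforcement.

The model has two integer parameters $N,K\ge2$. Its set of responses is $R=O\times\{1,\dots,N\}$, and the *output* of a response is its first coordinate. There is a start-up *pattern* $\sigma_0$, and a pattern $(r,\sigma)$ for each $r\in R$ and $\sigma\in\Sigma$. Each pattern consists of $K$ stimulus elements, and different patterns are disjoint.

A *trial* on the tape $x=\sigma_1\cdots\sigma_\ell$ has *subtrials* $0,\dots,\ell$. On subtrial $0$ the pattern $\sigma_0$ is presented and a response $r_0$ is made. On subtrial $i\ge1$ the pattern $(r_{i-1},\sigma_i)$ is presented and a response $r_i$ is made. The *answer* is the output of $r_\ell$. It is *right* if it equals $\chi(M(s_0,x))$.

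**DEFINITION 3.** The model $\mathcal S(N,K)$, with reinforcement probabilities $0\le\beta<\alpha\le1$, is the process given by the following axioms. All the random choices mentioned are made independently.

*Sampling axiom.*

**S1.** On each subtrial two distinct elements of the presented pattern are sampled, all pairs being equally likely.

*Conditioning axioms.*

**C1.** Each element is conditioned to at most one response. Initially all are unconditioned.

**C2.** At the end of a trial, effective reinforcement occurs with probability $\alpha$ if the answer is right and $\beta$ if it is wrong. When it occurs, each sampled element becomes conditioned to the response made on the last subtrial on which it was sampled.

**C3.** Conditioning changes in no other way.

*Response axioms.*

**R1.** If the sample contains conditioned elements, one of them is chosen uniformly, and the response to which it is conditioned is made.

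**R2.** Otherwise the response is chosen uniformly from $R$.

If right answers are rewarded and a reward is effective with probability $c$, then $\alpha=c$ and $\beta=0$. If the experimenter's verdict is also reversed with probability $\epsilon<1/2$, then $\alpha=c(1-\epsilon)$ and $\beta=c\epsilon$.

A pattern is *blank* if none of its elements is conditioned, *full* if all are, and *fixed on $r$* if all are conditioned to $r$. Its *support* is the set of responses to which at least one of its elements is conditioned. We shall often use an immediate consequence of the axioms: **a full pattern stays full, and its support can only shrink.** In particular, a fixed pattern never changes.

## 4. REPRESENTATION OF FINITE AUTOMATA

It is useful to see first why patterns are given many elements. A wrong transition is often followed by a right answer. If a pattern has only one element, one such accident conditions it wrongly, and undoing conditioning after errors also disturbs the correct links on the same path. With many elements, a pattern can hold all the candidate responses at once. Sampling two elements lets the more often reinforced candidates displace the others.

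For a full pattern this is a selection process of the type introduced by Moran (1958). The kinship between reinforcement and selection is well known (Börgers and Sarin, 1997). Training on successively longer endings has an analogue in the backward policy search of Bagnell et al. (2003), where, however, each time step has its own policy. Here all positions on the tape share the same patterns.

**DEFINITION 4.** The model *has become* $\mathfrak A$ if there is a one-one, output-preserving map $f:A\to R$ such that $\sigma_0$ is fixed on $f(s_0)$ and every pattern $(f(s),\sigma)$ is fixed on $f(M(s,\sigma))$.

For connected $\mathfrak A$, the responses that can then occur are exactly those in $f(A)$. They form a deterministic automaton isomorphic to $\mathfrak A$, and this remains so whatever tapes are presented later.

Given $p\ge 1$, $0<\gamma\le1$ and $0<\delta<1$, put

$$\tau=\lceil100\lambda/\gamma\rceil,\qquad N=\lceil p^2/\delta\rceil+100pm\tau^2,\qquad K=400p^4mk^2\tau^3N^2,\tag{1}$$

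where $\lambda$ is the least positive integer for which $e^\lambda\ge K/\delta$. Since $K$ grows polynomially in $\lambda$, this integer exists and is $O(\log(pmk/(\gamma\delta)))$. Thus $\tau$, $N$ and $K$ are polynomially bounded in $p,m,k,1/\gamma,1/\delta$.

**POLYNOMIAL REPRESENTATION THEOREM.** *Let $\tau,N,K$ be given by (1). For every connected reduced automaton $\mathfrak A$ with at most $p$ states, there is a fixed list of at most $2p\tau K^2$ tapes, each of length at most $2p$, with the following property. Whenever $\alpha-\beta\ge\gamma$, the model $\mathcal S(N,K)$ has become $\mathfrak A$ at the end of the list with probability at least $1-\delta$.*

For fixed $m,k,\gamma,\delta$, the number of trials is $O(p^{17}\log^7p)$. I have not tried to minimize the exponent.

*Proof.* A *lesson* is a block of trials on a single tape. Call a pair $(s,\sigma)$ *residual* if $u_s\sigma$ is not one of the tapes $u_{s'}$. The list has two parts.

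1. *Preliminary lessons.* Each $u_s$, in order of nondecreasing length, is presented $\tau K^2$ times.
2. *Rounds $j=0,\dots,J$.* In round $j$, for each residual pair $(s,\sigma)$ in turn, the tape $u_s\sigma v_j$ is presented $\tau K$ times.

There are at most $p\tau K^2+(p+1)pm\tau K\le2p\tau K^2$ trials. Put

$$L=2p+1\le3p,\qquad T=p^2m\tau K,\qquad h=\frac{\gamma K}{48kN}.$$

A trial has at most $L$ subtrials, and rounds $1,\dots,J$ together contain at most $T$ trials. We first prove three lemmas about a single pattern, and then follow the model through the list.

### The drift of a pattern

Fix a pattern $\pi$. Let $U$ be the number of its unconditioned elements and $Y_r$ the number conditioned to $r$. For $Q\subseteq R$ put $Y_Q=\sum_{r\in Q}Y_r$.

For each subtrial that presents $\pi$, consider the change in $Y_Q$ that would result if only that subtrial's sample were conditioned. The *nominal change* on a trial is the sum of these changes if reinforcement is effective, and zero otherwise. It equals the actual change unless two samples from $\pi$ overlap. Both changes are at most $2L$ in absolute value.

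The *drift* $D_Q=\sum_{r\in Q}D_r$ is the expected nominal change, given all preceding trials. The contribution of a subtrial to $D_r$ is the probability that it presents $\pi$, multiplied by

$$\frac1{K(K-1)}\Big[\frac{2U(U-1)}{kN}\,w_r+2UY_rw_r+Y_r\sum_{r'}Y_{r'}(w_r-w_{r'})\Big].\tag{2}$$

Here $w_r\in[\beta,\alpha]$ is the probability of effective reinforcement when $r$ is made on that subtrial. It does not depend on the sample that produced $r$, because conditioning is constant during a trial. The three terms come from samples containing two, one and no unconditioned elements.

For a full pattern, (2) has the following consequences.

**(D1)** If $w_r$ is constant on the support, the subtrial contributes zero to every drift.

**(D2)** Its contribution to $D_r$ is nonnegative if $w_r=\alpha$, and nonpositive if $w_r=\beta$.

**(D3)** Suppose the subtrial is certain to present $\pi$, that $w_r=\alpha$ on $Q$, and that $w_r\le\alpha-\gamma/4$ on the rest of the support. Then its contribution to $D_Q$ is at least $\gamma Y_Q(K-Y_Q)/(4K^2)$.

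In the lemmas, time is counted from the beginning of a specified stretch of trials. Probabilities are conditional on the earlier history, on which $\pi$ and $Q$ may depend.

**LEMMA 2.** *In a stretch of at most $T$ trials, with probability at least $1-2e^{-\lambda}$,*

$$\Big|Y_Q(n)-Y_Q(0)-\sum_{i<n}D_Q(i)\Big|\le h\quad\text{for all }n.\tag{3}$$

*Proof.* Two independent samples overlap with probability at most $4/K$. The expected actual change therefore differs from the drift by at most $4L\cdot(L^2/2)(4/K)=8L^3/K$. Over the stretch these differences total at most $216p^5m\tau$, which is at most $h/2$ by (1).

The actual changes minus their conditional expectations are martingale increments bounded by $4L\le12p$. We use the maximal form of the inequality of Hoeffding (1963) and Azuma (1967): a martingale starting at zero, with increments bounded by $b$, reaches absolute value $a$ within $T$ steps with probability at most $2\exp(-a^2/(2Tb^2))$. For $a=h/2$ and $b=12p$,

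$$\frac{a^2}{2Tb^2}=\frac{400(\gamma\tau)^2}{2304\cdot1152}\ge\lambda.\qquad∎$$

**LEMMA 3.** *Consider a stretch of between $(\tau-1)K$ and $\tau K$ trials. The probability that the following all hold is at most $3e^{-\lambda}$:*

(a) $Y_Q(0)\ge2h$;

(b) $D_Q\ge\gamma Y_Q(K-Y_Q)/(4K^2)$ *on every trial;*

(c) $Y_Q<K$ *at the end.*

*Proof.* Suppose that (a), (b) and (3) hold, and put $G(n)=Y_Q(0)+\sum_{i<n}D_Q(i)$. This sequence is nondecreasing and is at least $\max(1,2h)$. While $G\le5K/8$, we have $Y_Q\ge G/2$ and $K-Y_Q\ge K/4$, since $h\le K/8$. On each such trial $G$ is multiplied by at least

$$1+\frac{\gamma}{32K}\ge e^{\gamma/(64K)}.$$

Since $e^\lambda\ge K$, it exceeds $5K/8$ by time $n_1=\lceil64K\lambda/\gamma\rceil$. Hence $Y_Q\ge K/2$ from time $n_1$ on.

Put $B=K-Y_Q$. To bring $B$ to zero we need a sharper bound on the effect of overlaps. The actual and nominal changes both vanish unless one of the $B$ elements not counted by $Y_Q$ is sampled. Imagine a sample from $\pi$ drawn in advance for every subtrial. For $i<j$ and any $l$, the probability that samples $i$ and $j$ overlap and that sample $l$ contains one of these elements is at most $(4/K)(2B/K)$. This holds because at least one of $i,j$ differs from $l$. The expected actual change thus differs from the drift by at most

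$$4L\cdot\frac{L^3}2\cdot\frac{8B}{K^2}=\frac{16L^4B}{K^2}\le\frac{\gamma B}{16K},$$

where we used $K\ge256L^4/\gamma$.

Call a trial *favorable* if at its start $Y_Q\ge K/2$ and the inequality in (b) holds. On such a trial $D_Q\ge\gamma B/(8K)$, so the expected next value of $B$ is at most $(1-\gamma/(16K))B$.

For $n\ge n_1$, let $Z_n=B(n)$ if trials $n_1,\dots,n-1$ are all favorable, and $Z_n=0$ otherwise. Then $EZ_{n+1}\le(1-\gamma/(16K))EZ_n$. At least $32K\lambda/\gamma$ trials remain after time $n_1$, so the final value of $Z$ has expectation at most $Ke^{-2\lambda}\le e^{-\lambda}$. If (a), (b), (c) and (3) hold, that value is at least 1. Markov's inequality and Lemma 2 finish the proof. ∎

**LEMMA 4.** *Suppose that at the start of a lesson the patterns presented before the last subtrial are fixed, and the last pattern $\pi$ is blank. Let $Q$ be the set of the $N$ responses with the right output. Then only $\pi$ changes during the lesson, and the following hold.*

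(i) *After $\tau K$ trials, with probability at least $1-(2N+3)e^{-\lambda}$, we have $Y_Q=K$ and*

$$\frac K{2N}\le Y_r\le\frac{2K}N\quad\text{for all }r\in Q.\tag{4}$$

(ii) *After $\tau K^2$ trials, with probability at least $1-(2N+4)e^{-\lambda}$, the pattern $\pi$ is fixed on a member of $Q$. It is fixed on any specified member with probability at most $1/N$.*

*Proof.* Fixed patterns do not change, so $\pi$ is presented exactly once per trial. By (2), every $r\in Q$ has drift $b_n+a_nY_r$ at time $n$, with the same coefficients

$$b_n=\frac{2\alpha U(U-1)}{kNK(K-1)},\qquad a_n=\frac{2\alpha U+(\alpha-\beta)(K-U-Y_Q)}{K(K-1)}\le\frac2{K-1}.$$

Define

$$g_n=\prod_{i<n}(1+a_i),\qquad y_0=0,\qquad y_{n+1}=(1+a_n)y_n+b_n.$$

For $i<K/4$ we have $U\ge K/2+2$. Hence $b_i\ge\gamma/(2kN)$, and also $g_{i+1}\le e^{K/(2(K-1))}\le2$. For $n\ge K/4$ it follows that

$$\frac{y_n}{g_n}=\sum_{i<n}\frac{b_i}{g_{i+1}}\ge\frac{\gamma K}{16kN}=3h.$$

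Except with probability $2Ne^{-\lambda}$, (3) holds for each single response $r\in Q$ during the first $\tau K$ trials. Then

$$|Y_r(n)-y_n|\le h+\sum_{i<n}a_i|Y_r(i)-y_i|.$$

Since $g_n=1+\sum_{i<n}a_ig_i$, induction gives $|Y_r(n)-y_n|\le hg_n$. Thus from time $K/4$ to time $\tau K$, all these counts lie in $[2y_n/3,\,4y_n/3]$. They are at least $2h$ and within a factor of two of one another.

Moreover, $D_Q\ge a_nY_Q\ge\gamma Y_Q(K-Y_Q)/K^2$. Lemma 3, applied from time $K/4$, gives $Y_Q(\tau K)=K$ outside a further event of probability at most $3e^{-\lambda}$. The counts then average $K/N$, which proves (i).

Once $Y_Q=K$, every answer is right. Let $H=(K^2-\sum_rY_r^2)/2$ be the number of pairs of elements conditioned to different responses. With probability $2\alpha H/(K(K-1))$, such a pair is sampled and reinforced. One count then rises by one and another falls by one, the two directions being equally likely. This lowers $H$ by one on average.

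Hence $EH$ is multiplied by $1-2\alpha/(K(K-1))$ on each trial. After the remaining $\tau K(K-1)$ trials it is at most $K^2e^{-2\alpha\tau}\le e^{-\lambda}$, and $H=0$ means that $\pi$ is fixed. Finally, the law of the conditioning of $\pi$ is invariant under permutations of $Q$, which gives the bound $1/N$. ∎

### The preliminary lessons and round 0

We define $f$ as the preliminary lessons proceed. The first lesson is on $\Lambda$. By Lemma 4(ii) it fixes $\sigma_0$, with high probability, on a response with output $\chi(s_0)$. Call this response $f(s_0)$.

Suppose the lessons before that on $u_s=u_{s'}\sigma$ have fixed their last patterns on distinct responses with the right outputs. Then $u_{s'}$ leads through fixed patterns to $f(s')$. The pattern $(f(s'),\sigma)$ has never been presented, so Lemma 4(ii) applies again and defines $f(s)$. If $i$ values of $f$ have already been chosen, the new one repeats one of them with probability at most $i/N$.

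Thus, except with probability

$$p(2N+4)e^{-\lambda}+\frac{p^2}{2N},\tag{5}$$

we obtain a one-one, output-preserving map $f$, and $(f(s),\sigma)$ is fixed on $f(M(s,\sigma))$ for every nonresidual pair. Call the responses in $f(A)$ *assigned* and the others *spare*. Call the pattern $(f(s),\sigma)$ *residual* if the pair $(s,\sigma)$ is.

The residual patterns are still blank, so Lemma 4(i) applies to each lesson of round 0. Except with further probability

$$pm(2N+3)e^{-\lambda},\tag{6}$$

round 0 leaves each residual pattern $(f(s),\sigma)$ full, with support the $N$ responses of output $\chi(M(s,\sigma))$ and with counts satisfying (4). All patterns $(z,\sigma)$ with $z$ spare are still blank. We assume from now on that this has happened.

### The later rounds

To the lesson on $u_s\sigma v_j$, for $j\ge1$, attach the pattern $(f(s),\sigma)$ and the set

$$Q=\{f(t):v_j\text{ does not separate }t\text{ from }M(s,\sigma)\}.\tag{7}$$

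We make three assumptions about the remaining trials.

- Inequality (3) holds over rounds $1,\dots,J$ for each residual pattern and each single response in its support after round 0.
- Inequality (3) holds over the same stretch for the total number of conditioned elements of each pattern $(z,v_1)$ with $z$ spare.
- In no lesson do (a), (b) and (c) of Lemma 3 all hold for the attached pattern and set.

By Lemmas 2 and 3, the probability that any of these fails is at most

$$\big(2(pm+k)N+3p^2m\big)e^{-\lambda}.\tag{8}$$

The rest of the argument is deterministic. We prove the following by induction on $j\ge1$.

**(I$_j$)** *After round $j$, for every pair $(s,\sigma)$, each member of the support of $(f(s),\sigma)$ is $f(t)$ for some state $t$ that none of $v_0,\dots,v_j$ separates from $M(s,\sigma)$.*

This is already true of nonresidual pairs. Once true of a pair it remains true, because supports only shrink.

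Consider round $j$, assuming (I$_{j-1}$) if $j\ge2$. We first show that throughout this round the following holds.

**(E)** *For every state $t$ and every $i\le j$, reading $v_i$ after the response $f(t)$ is certain to end in the output $\chi(M(t,v_i))$.*

For $i=0$ this holds because $f$ preserves outputs. For $i=1$ it holds because every member of the support of $(f(t),v_1)$ has output $\chi(M(t,v_1))$. For $i\ge2$, write $v_i=\sigma'v_l$ with $l<i$. By (I$_{j-1}$), the next response is some $f(t')$ such that $v_l$ does not separate $t'$ from $M(t,\sigma')$. Induction on $i$ gives (E).

Now consider a trial on $u_s\sigma v_j$. Call the subtrial that reads the displayed letter $\sigma$ *critical*. It is certain to present $(f(s),\sigma)$, and the earlier subtrials present no residual patterns.

Suppose a later subtrial presents a residual pattern. The unread part of the tape, including the current letter, is then some $v_i$ with $i\le j$. By (E), all responses in the support of that pattern lead to the same answer. By (D1), this subtrial contributes nothing to any drift. This includes the case in which $(f(s),\sigma)$ itself is presented again.

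Consequently, *a residual pattern has zero drift outside its own lessons, and in its own lessons only the critical subtrial contributes.* On the critical subtrial, (E) gives

$$w_r=\alpha\quad(r\in Q),\qquad w_r=\beta\quad(r\text{ assigned},\ r\notin Q).\tag{9}$$

The intended response $r^*=f(M(s,\sigma))$ belongs to $Q$ in every round. By (D2) its drift is nonnegative throughout rounds $1,\dots,j$. By (3) and (4), throughout these rounds,

$$Y_Q\ge Y_{r^*}\ge\frac K{2N}-h\ge2h.\tag{10}$$

This is condition (a) of Lemma 3. It remains to verify condition (b).

*The case $j\ge2$.* By (I$_{j-1}$) the support contains no spare response. Condition (b) follows from (9) and (D3).

*The case $j=1$.* Here spare responses are still in the support, and their own patterns are being conditioned. We show that they receive too little training to compete. Put $\eta=9pm\tau/N\le1/8$. We claim that throughout round 1, for every spare $z$:

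**(A)** $Y_z\le4K/N$ in every residual pattern;

**(B)** the pattern $(z,v_1)$ has at most $\eta K$ conditioned elements.

Both hold when the round begins. Suppose they have held at the start of every trial up to the present one. We show that they hold after it.

The pattern $(z,v_1)$ is presented only on the last subtrial, and only if $z$ is the critical response. This has probability $Y_z/K\le4/N$, so the number of its conditioned elements has drift at most $8/N$. The round has at most $pm\tau K$ trials. By (3) the number is therefore at most $8pm\tau K/N+h\le\eta K$, which is (B).

While (B) holds, the response to $(z,v_1)$ is a guess with probability at least $1-2\eta$. The probability of a right answer after $z$ thus lies between $(1-2\eta)/k$ and $(1-2\eta)/k+2\eta\le3/4$. On the critical subtrial, for all spare $z$ and $z'$,

$$w_z-w_{z'}\le2\eta,\qquad w_z\le\alpha-\gamma/4.\tag{11}$$

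Fix a residual pattern, and let $Q$ be its set (7) for round 1. By (9) and (D2), each assigned response outside $Q$ has nonpositive drift throughout the round. By (3) and (4), these responses together have count at most $3pK/N$. Responses in $Q$ contribute nonpositive terms to the sum in (2) for $D_z$. During the pattern's own lesson, therefore,

$$D_z\le\frac{4K}N\cdot\frac{2\eta K+3pK/N}{K(K-1)}\le\frac{100pm\tau}{N^2}\le\frac1{\tau N}.$$

That lesson has $\tau K$ trials, and the drift is zero in the rest of the round. Hence $Y_z\le2K/N+K/N+h\le4K/N$, which is (A).

The claim follows, and with it (11) for the whole round. Condition (b) now follows from (9), (11) and (D3).

In both cases (a) and (b) hold, so our third assumption excludes (c). Each lesson of round $j$ thus ends with the support of its pattern contained in $Q$. Together with (I$_{j-1}$), or with the outcome of round 0 when $j=1$, this proves (I$_j$).

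The tapes $v_0,\dots,v_J$ separate all states. So (I$_J$) says that every $(f(s),\sigma)$ is fixed on $f(M(s,\sigma))$, and the model has become $\mathfrak A$. The sum of (5), (6) and (8) is at most

$$18p^2mkNe^{-\lambda}+\frac{p^2}{2N}\le\frac K2e^{-\lambda}+\frac\delta2\le\delta.$$

This proves the theorem. ∎

Applying the theorem to a minimal acceptor gives the first corollary.

**COROLLARY ON REGULAR LANGUAGES.** *Let a regular language have a minimal acceptor with at most $p$ states, and let $\alpha-\beta\ge\gamma$. On a suitable fixed list of length polynomial in $p,m,1/\gamma,1/\delta$, the model becomes that acceptor with probability at least $1-\delta$. Reinforcement depends only on whether each tape was correctly accepted or rejected.*

The theorem also covers every automaton in the scope of the 1969 theorem, minimal or not. Give each state its own output, and count a response as final when its output names a final state.

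**COROLLARY ON CONNECTED AUTOMATA.** *The same polynomial guarantee holds for any connected finite automaton with at most $p$ states, if an answer is counted as right when it names the state reached at the end of the tape.*

## 5. ASYMPTOTIC REPRESENTATION AND THE ROLE OF THE CURRICULUM

The earlier representation theorems hold with probability one, whereas the model of Sec. 3 can become fixed on a wrong response. When wrong answers are never reinforced, this defect can be removed. We take $\beta=0$ and allow one exception to C3. The device of deconditioning after errors comes from Suppes and Rottmayer (1974) and Suppes (1989).

**C4.** After a wrong answer, with probability $d>0$, all elements sampled on that trial become unconditioned.

Call a state of conditioning *faultless* if in that state every tape is answered rightly with probability one.

**ASYMPTOTIC REPRESENTATION THEOREM.** *Let $\mathfrak A$ be connected and reduced, with at most $p$ states. Take the parameters (1), let $\alpha\ge\gamma$ and $\beta=0$, and assume C4.*

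(i) *Suppose that from some trial on, tapes are drawn independently from a distribution giving every tape positive probability. Then with probability one the model eventually becomes faultless and remains so.*

(ii) *Suppose that the list of Sec. 4 is presented first and that $d\le\delta/(2p\tau K^2)$. Then with probability at least $1-2\delta$ the model has become $\mathfrak A$ at the end of the list and remains so.*

*Proof.* For (ii), couple the models with and without C4. They agree throughout the list except with probability at most $\delta$. A model that has become $\mathfrak A$ makes no errors, so C4 never acts on it again.

For (i), the states of conditioning form a finite homogeneous Markov chain. Call a pattern *open* if it has at least two unconditioned elements. Every response is possible for an open pattern. For any other pattern, the possible responses are those in its support. A *run* on a tape is a sequence of successively possible responses.

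In a faultless state no deconditioning occurs, and reinforcement never makes a new response possible. The faultless states therefore form a closed set. It suffices to show that this set is accessible from every state.

From a given state, pass to an accessible state $C$ with the greatest number of unconditioned elements, and suppose $C$ is not faultless. In $C$, every run with a wrong answer uses only open patterns. Otherwise that run would sample a conditioned element, and C4 could increase the number of unconditioned elements. In particular, $\sigma_0$ is open.

Say that a response $r$ *serves* a state $s$ if, for every tape $v$, every continuation from $r$ on $v$ ends in the output $\chi(M(s,v))$. The preceding paragraph gives:

**(F)** *If a run on $u_s$ ends in $r$, and $(r,\sigma)$ is not open, then every possible response to $(r,\sigma)$ serves $M(s,\sigma)$.*

If $r$ serves $s$, then no pattern $(r,\sigma)$ is open, since $k\ge2$, and every possible response to $(r,\sigma)$ serves $M(s,\sigma)$. The set $A'$ of served states is therefore closed under transitions. Also, a response that serves a state continues to do so if only open patterns are changed.

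Choose an output-preserving map $f:A\to R$ that is one-one on $A\setminus A'$, and such that $f(s)$ serves $s$ for $s\in A'$. This is possible because $N\ge p$. If $s\notin A'$, no prefix of $u_s$ leads into $A'$. By (F) and induction on length, the images under $f$ of the states along $u_s$ form a run through open patterns.

We now describe a finite sequence of trials of positive probability. First fix $\sigma_0$ on $f(s_0)$, using the tape $\Lambda$. Then take the states $s\notin A'$ in order of the length of $u_s$. For each $\sigma$ such that $(f(s),\sigma)$ is open, fix that pattern on $f(M(s,\sigma))$, using the tape $u_s\sigma$.

Each step is possible. The earlier patterns on the tape have already been fixed. On the last subtrial two unconditioned elements can be sampled, and the desired response, which has the right output, can be guessed and reinforced. It can then be spread to the other elements one at a time. No other pattern changes.

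In the resulting state, consider any run on any tape $x$, and put $s=M(s_0,x)$. By (F) and induction on the length of $x$, the run ends either in $f(s)$ with $s\notin A'$, or in a response that serves $s$. In both cases the answer is right, so the state is faultless. ∎

Thus one model has both probability-one equivalence, as in the theorem of Suppes and Rottmayer, and the polynomial guarantee of Sec. 4. If $\chi$ is one-one, the outputs of a faultless model follow the transition table of $\mathfrak A$ step by step. Part (i) then gives the conclusion of the 1969 theorem, once responses with the same output are identified.

Part (i) allows the tapes to be chosen without regard to the automaton. A polynomial bound does not, as the familiar combination-lock argument shows (Moore, 1956; Angluin, 1981). For $p\ge3$ and $w\in\{0,1\}^{p-2}$, let $\mathfrak A_w$ be the minimal acceptor of the single tape $w$. It has $p$ states.

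**PROPOSITION.** *Suppose the model and the rule for choosing tapes do not depend on $w$. The rule may use past responses and reinforcements. Then for some $w$, the probability that the model is faultless for $\mathfrak A_w$ after $n$ trials is at most $(n+1)2^{-(p-2)}$.*

*Proof.* Use the same random choices in the experiments for all $w$ and in the experiment for the empty language. The experiment for $w$ agrees with the latter until $w$ is presented. In the latter, at most $n$ tapes are presented, and the final state is faultless for at most one $\mathfrak A_w$. For each outcome of the random choices, success therefore occurs for at most $n+1$ values of $w$. Averaging over $w$ gives the bound. ∎

Whether this model can learn every reduced automaton in polynomially many trials from a stationary distribution of tapes suited to that automaton is a question I leave open.
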